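\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\past}[1]{\overleftarrow{#1}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{Quantum transducers for finite-state processes:\\
a counterexample and a short proof of the corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum model of an input-output process can need less memory than its $\varepsilon$-transducer, the optimal classical predictor. Thompson, Garner, Vedral and Gu stated a four-way equivalence by which this happens exactly when the $\varepsilon$-transducer is step-wise inefficient. Here, we show that the equivalence is false as stated, using a process with four causal states. We then give a short proof of a corrected theorem. Among processes with finite alphabets and finitely many causal states, all occupied under some stationary input, it establishes the equivalence in every case where it is true. These cases include all such processes with the synchronization property that the original proof takes for granted. The main step is a maximum principle on pairs of causal states.
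\end{abstract}

\maketitle

A device that responds to a stream of inputs must remember something of its history. Classically, the most economical record is the causal state, and the model that stores it is the $\varepsilon$-transducer~\cite{barnett}. Quantum models can do better by storing different causal states non-orthogonally~\cite{gu}.

Thompson, Garner, Vedral and Gu~\cite{thompson} constructed such a model, the quantum transducer, for general input-output processes. Their main theorem asserts that four statements are equivalent: (I) the quantum transducer's states are orthogonal; (II) any two causal states have an input that cannot merge them; (III) any two causal states can be perfectly distinguished by adaptive inputs; and (IV) no quantum model improves on the $\varepsilon$-transducer. Their proof, the only one we know of, imports two substantial claims. One is that an observer eventually synchronizes to the causal state. The other is that any quantum model can be replaced, at no cost, by one with a single memory state per causal state~\cite{suen}. Can the theorem be proved without them?

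Here, we remove both, and find that the statement needs a correction. Synchronization is a theorem for finite-state sources without input~\cite{travers}, but an observer who chooses inputs adaptively can prevent it. We give a process for which (I) and (II) hold while (III) and (IV) fail, so \emph{the theorem as printed cannot be proved}. We prove the equivalence for exactly those processes for which it holds, assuming finite alphabets, finitely many causal states, and a stationary input that occupies them all. A maximum principle replaces synchronization, and linearity replaces the reduction of models.

\section{Framework}

We use the setting of Refs.~\cite{barnett,thompson}. At each time-step a stationary, causal process receives $x\in\mathcal X$ and emits $y\in\mathcal Y$. Both alphabets are finite. The past $\past z$ lists all earlier inputs and outputs.

\textbf{Simplest Classical Models.} Pasts that predict the same output statistics for all future inputs form a \emph{causal state}. As in Ref.~\cite{thompson}, we concentrate on finitely many causal states $s_i$. Let $T^{y|x}_{ik}$ be the probability that $s_i$, on input $x$, emits $y$ and moves to $s_k$, and put
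\[
P_i(y|x)=\sum_k T^{y|x}_{ik}.
\]
The $\varepsilon$-transducer is unifilar: $i$, $x$ and $y$ determine $k$.

A stationary input process $X$ gives $s_i$ some probability $p_X(i)$. The classical memory cost is the Shannon entropy $C_X=H(p_X)$, in bits. We call $X$ \emph{non-pathological} if every $p_X(i)$ is positive, and assume with Ref.~\cite{thompson} that such an input exists.

\textbf{Example.} Our counterexample is a \emph{coin with a moving pause button}. A box holds a coin showing $c\in\{0,1\}$. It has two buttons $x\in\{0,1\}$, one of which, $b$, is currently the pause button.
\begin{itemize}
\item If $x=b$, the coin is left alone and the box sets $a=\bot$, a blank symbol.
\item If $x\ne b$, the coin is turned over with probability $1/10$, and the box sets $a$ to the resulting face. We call this a toss.
\end{itemize}
In either case the box draws a fair bit $b'$, makes it the new pause button, and outputs $y=(a,b')$. The causal states are the four values of $(c,b)$. They are equally likely under every input process, so $C_X=2$ (see Methods).

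\textbf{Classical Inefficiency.} By a \emph{pair} $(i,j)$ we always mean two distinct causal states. Given an input $x$, call $y$ \emph{shared} if $P_i(y|x)$ and $P_j(y|x)$ are both positive, and write $i_y,j_y$ for the two resulting states. The input is \emph{safe} for the pair if $i_y\ne j_y$ for every shared $y$. Equivalently,
\begin{equation}\label{eq:safe}
T^{y|x}_{ik}\,T^{y|x}_{jk}=0\quad\text{for all }y,k.
\end{equation}
The pairs $(i_y,j_y)$ are then the \emph{successors} of $(i,j)$ under $x$. The $\varepsilon$-transducer is \emph{step-wise inefficient}~\cite{thompson} if some pair has no safe input.

A safe input preserves the difference between two states, but need not reveal it. We therefore give each pair a \emph{depth}. The depth is $1$ if some safe input has $P_i(\cdot|x)\ne P_j(\cdot|x)$. It is $d+1$ if it is not smaller and the pair has a successor of depth $d$ under some safe input. All remaining pairs have infinite depth. Depths can be computed by a breadth-first search on pairs.

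We say that a process \emph{stalls} if every pair has a safe input, yet some pair has infinite depth.

\section{Results}

The quantum transducer of Ref.~\cite{thompson} stores $s_i$ as
\begin{equation}\label{eq:states}
\ket{s_i}=\bigotimes_{x}\Big(\sum_{y,k}\sqrt{T^{y|x}_{ik}}\,\ket y\ket k\Big).
\end{equation}
Its memory cost $Q_X$ is the von Neumann entropy of $\sum_i p_X(i)\ket{s_i}\bra{s_i}$. Within the framework above, we prove the following.

\begin{enumerate}
\item \emph{Correctness:} The quantum transducer reproduces the process.
\item \emph{Reduced Complexity:} Step-wise inefficiency implies $Q_X<C_X$ for every non-pathological $X$.
\item \emph{Generality, corrected:} If the process is not step-wise inefficient and does not stall, no quantum model costs less than $C_X$ for any $X$.
\item \emph{Sharpness:} The four-way equivalence fails for every process that stalls.
\end{enumerate}

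The first two are as in Ref.~\cite{thompson}. The third is claimed there without the condition on stalling. That condition holds automatically if there is only one input symbol, or if an observer synchronizes under every adaptive choice of inputs. It cannot be dropped in general.

\textbf{Example Revisited.} Consider the coin again. Two states with different $b$ share no output, since on either input exactly one of them emits a blank. For the pair $(0,b),(1,b)$, the pause button is safe, since the faces stay different. Every pair thus has a safe input. By Eq.~\eqref{eq:overlap} below, the states \eqref{eq:states} are orthogonal, and $Q_X=C_X=2$.

However, pausing is the only safe input for $(0,b),(1,b)$. It gives both states the same output distribution, and leads to pairs of the same form. These pairs have infinite depth, so the process stalls.

A better model stores $(c,b)$ as $\ket{\sigma_c}\ket b$, where
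\[
\ket{\sigma_0}=\frac{3\ket0+\ket1}{\sqrt{10}},\qquad
\ket{\sigma_1}=\frac{\ket0+3\ket1}{\sqrt{10}}
\]
are the perturbed-coin states of Ref.~\cite{gu}. On input $x$, read $b$ from the second qubit. If $x=b$, leave the first qubit alone and set $a=\bot$. Otherwise measure it in the computational basis and reprepare it as $\ket{\sigma_a}$, where $a$ is the outcome. This gives $a\ne c$ with probability $1/10$, as required. Finally, overwrite the second qubit with a fair bit $b'$ and emit $(a,b')$.

This simulation is exact. For every input process its average memory state is
\[
\begin{pmatrix}1/2&3/10\\3/10&1/2\end{pmatrix}\otimes\frac{I}{2},
\]
whose entropy is
\begin{equation}\label{eq:better}
1+H(\tfrac15,\tfrac45)\approx1.72<2=Q_X=C_X .
\end{equation}
So a quantum advantage exists for every input process, and the quantum transducer misses it.

The example also locates the gap in Ref.~\cite{thompson}. In part B of that proof, an observer keeps choosing safe inputs and is asserted to synchronize in the limit. Here that observer presses pause forever and never sees the coin. This happens even though any input sequence fixed in advance reveals the causal state within $t$ steps with probability at least $1-2^{1-t}$.

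\textbf{Future Directions.} For a process that stalls, (I) and (II) are true and (III) is false. Statement (IV) is false in our example. We do not determine whether it is false for every process that stalls.

\section{Discussion}

The argument below shortens the original in two main places. First, distinguishability follows from one chain of inequalities, Eq.~\eqref{eq:max}, with no synchronization theorem. Second, the lower bound on memory averages a model's states over each causal state. These averages need not form a model themselves, so no reduction of models is required. Steps A and D were already brief and follow Ref.~\cite{thompson}, as does the idea of tracking two candidate states with safe inputs.

Our tools have further precedents. Safe inputs correspond to the valid inputs used in testing deterministic machines~\cite{lee}. Almost-sure identification of probabilistic systems is studied in Refs.~\cite{alur,raskin,duan}, and finite depth is a criterion of the same kind, adapted to pairs of causal states. Classical fidelity is a standard tool for such tests, and Refs.~\cite{suen,elliott} use it to bound overlaps of quantum memory states. Pairs that violate (III) are called causally wasteful in Ref.~\cite{energy}.

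The closest later construction is that of Elliott, Gu, Garner and Thompson~\cite{elliott}. It also misses the advantage in our example. If $u_b$ is the overlap it assigns to $(0,b)$ and $(1,b)$, its defining equations give $u_b=\frac35\cdot\frac12(u_0+u_1)$, and hence $u_0=u_1=0$. We are not aware of an earlier counterexample to the theorem of Ref.~\cite{thompson}.

\section{Methods}

\textbf{Definitions.} Models and strategies are those of Ref.~\cite{thompson}.

\begin{definition}
A quantum model assigns a density operator $\rho_{\past z}$ to each past, and a quantum instrument to each input $x$. For $\past z\in s_i$, this instrument applied to $\rho_{\past z}$ gives outcome $y$ with probability $P_i(y|x)$, and leaves the state assigned to $\past z$ extended by $(x,y)$. The model's complexity on input $X$ is the von Neumann entropy $S(\rho_X)$ of the average $\rho_X$ of $\rho_{\past z}$.
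\end{definition}

The memory states may be mixed or infinite-dimensional, and may depend on more than the causal state.

\begin{definition}
An input strategy $F$ chooses each input as a function of the inputs and outputs seen since time $0$. We write $P_{i,F}$ for the distribution of the outputs when $F$ is applied to initial state $s_i$.
\end{definition}

For a pair $(i,j)$ and a strategy $F$, let
\[
O_t=\sum_{w\in\mathcal Y^t}\min\{P_{i,F}(w),P_{j,F}(w)\}.
\]
Then $1-O_t$ is the trace distance between the two distributions of the first $t$ outputs. It increases to the trace distance (total variation) $D[P_{i,F},P_{j,F}]$ on infinite futures. Thus $D=1$ means $O_t\to0$.

We use two textbook facts~\cite{nielsen}. First, the trace distance between density operators does not increase under measurement, and equals $1$ only if their supports are orthogonal. Second, for a finite mixture in finite dimension with all $p_i>0$,
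\begin{equation}\label{eq:mix}
S\Big(\sum_i p_i\rho_i\Big)\le H(p)+\sum_i p_iS(\rho_i),
\end{equation}
with equality exactly when the supports are mutually orthogonal. For orthogonal supports, equality holds in any dimension and for countable mixtures, since the nonzero eigenvalues of the mixture are those of its terms.

\textbf{Proof of Correctness.} On input $x$, measure the factor of $\ket{s_i}$ labelled $x$ in the basis $\ket y\ket k$. The outcome $(y,k)$ has probability $T^{y|x}_{ik}$. Emit $y$, discard the memory and prepare $\ket{s_k}$. This instrument makes the quantum transducer a quantum model. \hfill$\square$

\textbf{Proof of Reduced Complexity, Generality and Sharpness.} All three come from the following theorem. Statements (I)--(IV) are those of Theorem 1 in Ref.~\cite{thompson}, and (II$^*$) is added here.

\begin{theorem}\label{thm:main}
Take an input-output process with finite alphabets and finitely many causal states that admits a non-pathological input. Consider the statements
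\begin{itemize}
\item[(I)] $\ip{s_i}{s_j}=0$ for every pair.
\item[(II)] Every pair has a safe input.
\item[(II$^*$)] Every pair has finite depth.
\item[(III)] Every pair has an input strategy $F$ with $D[P_{i,F},P_{j,F}]=1$.
\item[(IV)] For every input process $X$, every quantum model has complexity at least $C_X$.
\end{itemize}
Then
\[
\mathrm{(II^*)}\Leftrightarrow\mathrm{(III)}\Rightarrow\mathrm{(IV)}\Rightarrow\mathrm{(I)}\Leftrightarrow\mathrm{(II)}.
\]
Consequently (I), (II), (III) and (IV) are equivalent if and only if the process does not stall.
\end{theorem}

We show \textbf{A.} (I)$\Leftrightarrow$(II), \textbf{B.} (II$^*$)$\Rightarrow$(III), \textbf{C.} (III)$\Rightarrow$(IV), \textbf{D.} (IV)$\Rightarrow$(I) and \textbf{E.} (III)$\Rightarrow$(II$^*$). Steps A--D prove the corrected equivalence. Step E is needed only for sharpness.

\emph{Proof of \textbf{A.}} We have
\begin{equation}\label{eq:overlap}
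\ip{s_i}{s_j}=\prod_x\sum_{y,k}\sqrt{T^{y|x}_{ik}\,T^{y|x}_{jk}},
\end{equation}
which vanishes exactly when some $x$ satisfies Eq.~\eqref{eq:safe}.

\emph{Proof of \textbf{B.}} For each pair choose a safe input $x_{ij}$ that witnesses its depth. Thus $x_{ij}$ either gives different output distributions or gives a successor of smaller depth. Define strategies $F_{ij}$ recursively: input $x_{ij}$, and after a shared output $y$ continue with $F_{i_yj_y}$. After any other output, continue arbitrarily. Put
\[
B(i,j)=\limsup_{t\to\infty}\sum_{w\in\mathcal Y^t}\sqrt{P_{i,F_{ij}}(w)\,P_{j,F_{ij}}(w)},
\]
which lies in $[0,1]$. Since $\min\{u,v\}\le\sqrt{uv}$, it suffices to show that $B$ vanishes on every pair.

Suppose its maximum $M$ is positive. Among the pairs attaining $M$, take $(i,j)$ of least depth, and set $c_y=\sqrt{P_i(y|x_{ij})P_j(y|x_{ij})}$. Splitting off the first output gives
\begin{equation}\label{eq:max}
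M\le\sum_y c_y\,B(i_y,j_y)\le M\sum_y c_y\le M,
\end{equation}
where the sums run over shared outputs and the last step is Cauchy--Schwarz. If $x_{ij}$ gives different output distributions, the last inequality is strict. Otherwise it gives a successor of smaller depth. That successor has $B<M$, so the middle inequality is strict. Both cases are impossible, and so $M=0$.

\emph{Proof of \textbf{C.}} Fix a model and an input process $X$. For each $i$ with $p_X(i)>0$, let $\rho_i$ be the average of $\rho_{\past z}$ conditioned on $\past z\in s_i$. Then $\rho_X=\sum_ip_X(i)\rho_i$.

Running the model for $t$ steps under a strategy $F$ is a measurement of its initial memory. On every $\rho_{\past z}$ with $\past z\in s_i$, it gives $w$ with probability $P_{i,F}(w)$. By linearity it does the same on $\rho_i$. Taking $F$ from (III), we get $D[\rho_i,\rho_j]\ge1-O_t\to1$. The $\rho_i$ therefore have orthogonal supports, and
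\[
S(\rho_X)=C_X+\sum_ip_X(i)S(\rho_i)\ge C_X .
\]

\emph{Proof of \textbf{D.}} If (I) fails, Eq.~\eqref{eq:mix} gives $Q_X<C_X$ for every non-pathological $X$. Such an $X$ exists and the quantum transducer is a model, so (IV) fails.

\emph{Proof of \textbf{E.}} Let $\delta$ be the least positive transition element. We show by induction on $t$ that $O_t\ge\delta$ for all strategies and all pairs of infinite depth. Clearly $O_0=1$. To bound $O_{t+1}$, let $x$ be the strategy's first input.

If $x$ is not safe, some shared $y$ sends both states to the same state, after which their outputs have the same distribution. Words beginning with $y$ then contribute $\min\{P_i(y|x),P_j(y|x)\}\ge\delta$.

If $x$ is safe, infinite depth forces $P_i(\cdot|x)=P_j(\cdot|x)$, and all successors have infinite depth. Then $O_{t+1}$ is an average of values of $O_t$ for those successors, each at least $\delta$. Hence a pair of infinite depth has $D\le1-\delta$ under every strategy.

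\emph{Proof of Main Result.} If (II) fails, then (I), (III) and (IV) fail by A, C and D. Steps A and D also give reduced complexity. If (II) holds and the process does not stall, then (II$^*$) holds, and all four statements hold by A--C. This gives generality. If the process stalls, (II) holds while (III) fails by E. This gives sharpness. \hfill$\square$

\textbf{Synchronizing Processes.} We now check that the result covers the processes for which the original argument is valid. Say that a process \emph{synchronizes under feedback} if, for every strategy, the causal state after $t$ steps can be guessed from the first $t$ outputs with error probability tending to $0$. The guessing rule may depend on the strategy, but must work for every initial state.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, statements (I)--(IV) are equivalent if $|\mathcal X|=1$ or if the process synchronizes under feedback. In the second case there may be countably many causal states, provided some non-pathological input has $C_X<\infty$.
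\end{corollary}

\emph{Proof.} It suffices to derive (III) from (II). If $|\mathcal X|=1$, the only input is safe for every pair. By induction on word length, a pair of infinite depth would give all output words equal probabilities. This is impossible for distinct causal states, so (II$^*$) holds and B applies.

In the second case we follow Ref.~\cite{thompson}. Build $F_{ij}$ as in B from any safe inputs. After a word that is possible from both $s_i$ and $s_j$, the two current states differ, so the guess is wrong for at least one. Hence $O_t$ is at most the sum of the two error probabilities, and tends to $0$.

Neither this argument nor A or C uses finiteness of the set of states. For D, we use that a countable mixture of pure states with weights $q$ has entropy at most $H(q)$~\cite{wehrl}. If $\ip{s_i}{s_j}\ne0$, replace the two corresponding terms of the mixture by the spectral decomposition of their sum. By Eq.~\eqref{eq:mix} in dimension two, this strictly lowers the finite Shannon entropy of the weights. So $Q_X<C_X$. \hfill$\square$

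\textbf{Verification of the Example.} It remains to check that the coin is a stationary, causal process with the stated causal states. Fix any bi-infinite input sequence, and draw the pause buttons as independent fair bits. Each step is then a toss with probability $1/2$, independently of the others. Almost surely there are infinitely many tosses in both time directions. Let the faces at successive tosses form a stationary two-state Markov chain with switching probability $1/10$, independent of the pause buttons. This construction commutes with time shifts, and the distribution of outputs up to any time does not depend on later inputs.

The past determines $(c,b)$ as the last face and the last button displayed. Pasts with no toss have probability zero under every input, and may be assigned $c=0$. The conditional future depends only on $(c,b)$, through the rules given earlier. States with different $b$ differ in which input yields a blank. States with equal $b$ and different $c$ differ in the distribution of a toss. The four values of $(c,b)$ are therefore exactly the causal states.

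For every input sequence, $c$ and $b$ are independent fair bits. So every input process is non-pathological and has $C_X=2$. As shown above, the process stalls. Thus (I) and (II) hold, (III) fails by E, and (IV) fails by Eq.~\eqref{eq:better}. \hfill$\square$

\end{document}
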